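\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Secant Preconditioners for Log-Concave Generalised Linear Models:\\
A Dimension-Free Covariance Bound and Learning from Logarithmically Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
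Preconditioning an MCMC algorithm with the empirical covariance takes at least $d$ samples to learn and order $d^2$ FLOPS per iteration to apply. We show that the structure of a log-concave target can remove both costs. Let the potential be a sum of $n$ convex losses of linear predictors, plus any convex function. Average the second derivative of each loss over the interquartile range of its predictor, and form the Gram matrix with these weights. We prove that this matrix is at most a universal constant times the inverse covariance. This holds for every design, with no smoothness, strong convexity or symmetry. If the potential consists only of losses with doubling curvature, such as $|t-y|^p$ with $p>1$ or convex polynomials, then the matrix is equivalent to both the inverse covariance and the Fisher matrix, up to factors depending only on the doubling constant. For $p=1$ there are targets for which every weighted Gram matrix is off by a factor of order $d$. A matrix with the same guarantees is learned from $O(\log n)$ approximately independent samples. For graph models with convex polynomial losses of bounded degree, given an approximate mode and bounds on the scale, this yields a sampler that learns its preconditioner in $\tilde O(nd)$ FLOPS and then spends $\tilde O(n\sqrt d)$ FLOPS per effective sample. The main step is a comparison between the normals and the barycentres of half-spaces, which we derive from the recently proved Kannan--Lov\'asz--Simonovits inequality.
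\end{abstract}

\section{Introduction}

We study the cost of learning and applying a linear preconditioner for a target $\pi\propto\exp(-U)$ on $\RR^d$. Two standard choices are the inverse covariance $\Sigma_\pi^{-1}$ \citep{haario2001} and the Fisher matrix $\Ff=\Cov_\pi(\nabla U)$ \citep{titsias2023}. \citet{hmn2026} bound the total number of FLOPS used by samplers that learn either matrix. Their bounds contain three costs. Learning takes at least $d$ approximately independent samples. Each later iteration pays for a dense matrix-vector product. Finally, the benefit is measured through the least curvature of $U$ anywhere in space, which may be zero.

Many targets have a potential of the generalised linear form
\begin{equation}\label{eq:model}
U(x)=V(x)+\sum_{k=1}^n\ell_k(a_k^\top x).
\end{equation}
Throughout, $V$ and the \emph{losses} $\ell_k$ are convex with values in $\RR\cup\{\infty\}$, the vectors $a_k$ are nonzero, and $0<\int e^{-U}<\infty$. In regression the $a_k$ are the rows of the design matrix. In a \emph{graph model} each $a_k^\top x$ is a coordinate $x_i$ or a difference $x_i-x_j$.

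When $V=0$ and the losses are quadratic, $\Sigma_\pi^{-1}$ is a weighted Gram matrix $\sum_kw_ka_ka_k^\top$. It has $n$ unknown weights and inherits the sparsity of the design. For other losses this identity fails, and $\Sigma_\pi^{-1}$ is typically dense. A preconditioner, however, only has to be right up to a constant factor. We therefore ask:
\begin{center}
\emph{Do the one-dimensional marginals of the predictors $a_k^\top X$\\ determine a preconditioner as good as the full covariance?}
\end{center}
Theorems \ref{thm:lower} and \ref{thm:two} show that one of the two required inequalities always holds, and that both hold under a one-dimensional condition on the losses. The preconditioner is the following. For $I=[s,t]$ write $\ell''(I):=\ell'(t+)-\ell'(s-)$, so that $\ell''$ is a measure.

\begin{defn}\label{def:secant}
Let $X\sim\pi$ and $q\in(0,1/4]$. Let $I_k(q)$ be the closed interval between the $q$ and $1-q$ quantiles of $a_k^\top X$. The \emph{secant matrix} is
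\[
M_q:=\sum_{k=1}^n\frac{\ell_k''(I_k(q))}{|I_k(q)|}\,a_ka_k^\top .
\]
We abbreviate $I_k:=I_k(1/4)$, $w_k:=\ell_k''(I_k)/|I_k|$ and $M:=M_{1/4}$.
\end{defn}

Our main contribution is the inequality $M\preceq C\Sigma_\pi^{-1}$, with a universal constant, for every target of the form \eqref{eq:model}. The Brascamp--Lieb inequality bounds the covariance by the average of the inverse Hessian. Ours averages first and inverts afterwards. It is therefore informative even when the Hessian vanishes almost everywhere, as it does for absolute-value and hinge losses.

When $V=0$ and the losses have doubling curvature, the matrices $M$, $\Sigma_\pi^{-1}$ and $\Ff$ are equivalent, whatever the design. The weights involve only quantiles, so $O(\log n)$ samples suffice to learn them (Theorem \ref{thm:learn}). Theorem \ref{thm:flops} gives the total cost of a sampler that does so. Consider a model on a bounded-degree graph with convex polynomial losses of bounded degree, such as a convex $\phi^4$ model with arbitrary couplings and external field. Given an approximate mode and scale bounds, learning takes $\tilde O(d^2)$ FLOPS, about the cost of writing down the covariance matrix. Each effective sample then takes $\tilde O(d^{3/2})$ FLOPS.

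\subsection{Related Work}

For general log-concave targets, order $d$ independent samples estimate the covariance \citep{adamczak2010}, and \citet{kookzhang2024} treat samples from a Markov chain. Rounding a general log-concave target takes $\tilde O(d^{3.5})$ evaluations in \citet{kookvempala2025}. \citet{hofgard2026} reduce the dependence on the condition number in \citet{hmn2026} to a logarithm. They use $\tilde O(d^{4/3})$ gradient queries when $\nabla^2U$ is everywhere within a constant factor of a fixed matrix. Their method takes order $d$ samples per stage, or logarithmically many if the covariance is translation invariant. These works need only oracle access to $U$. We need the decomposition \eqref{eq:model}, but no Hessian bound and no invariance.

For generalised linear models, \citet{hird2025} and \citet{hmn2026} bound the preconditioned condition number through the ratio of the largest to the smallest second derivative of the losses. This ratio is infinite for $|t|^p$ unless $p=2$. Weighted Gram matrices also arise in Gaussian variational inference \citep{opper2009} and through Lewis weights \citep{cohen2015}. \citet{loh2013} study the failure of exact sparsity of the inverse covariance in non-Gaussian graphical models.

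The closest inequalities we know extend that of \citet{brascamp1976} to degenerate potentials. \citet{magazinov2022} and \citet{sellke2024} bound fluctuations of random surfaces for classes of even potentials, and \citet{barthe2020} treat even perturbations of product measures. These results use symmetry, which data terms destroy. Our proof uses the Kannan--Lov\'asz--Simonovits (KLS) inequality with a universal constant. It was proved in recent preprints by \citet{bizeul2026} and by Song and Zhang; see also \citet{bala2026}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $E$ is $P_E$. For an interval $I$, its length is $|I|$ and $\theta I$ is the concentric interval of length $\theta|I|$. A distribution is \emph{isotropic} if it has mean zero and covariance $\Id$. The predictor $a_k^\top X$ has mean $\mu_k$, standard deviation $\sigma_k$ and density $\rho_k$. Constants $c,C>0$ may change from line to line. They never depend on $d$, $n$ or the design. Following \citet{hmn2026}, a sample $\{X_t\}_{t=1}^N$ is \emph{$\sqrt N\varepsilon$-approximately IID} (AIID) if its law is within $\sqrt N\varepsilon$ of $\pi^{\otimes N}$ in the Wasserstein distance $W_2$.

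\section{Sampling Algorithms}

The estimator replaces the quantiles in Definition \ref{def:secant} by empirical ones.

\begin{alg}[Secant preconditioner]\label{alg:secant}
Input: samples $X_1,\dots,X_N$.
\begin{enumerate}
\item For each $k$, let $\widehat I_k$ be the closed interval between the empirical $1/8$ and $7/8$ quantiles of $\{a_k^\top X_t\}_{t=1}^N$.
\item Output the intervals and $\widehat M:=\sum_k\ell_k''(\widehat I_k)\,|\widehat I_k|^{-1}a_ka_k^\top$.
\end{enumerate}
\end{alg}

To obtain the samples we combine Gaussian cooling \citep{cousins2018} with the proximal sampler \citep{lee2021}. One step of the proximal sampler, with potential $f$ and step size $h$, draws $y\sim\mathcal N(x,h\Id)$ and then draws $x'$ from the density proportional to $\exp(-f(x')-\|x'-y\|^2/2h)$. Let $\pi_s\propto\exp(-U(x)-s\|x\|^2/2)$. This is of the form \eqref{eq:model} with $d$ more quadratic losses.

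\begin{alg}[Secant-preconditioned proximal sampler]\label{alg:full}
Input: radii $r,R$, a group size $N_0$, a dilation factor $\Theta$, a step size, and run lengths.
\begin{enumerate}
\item Put $s_0=2d/r^2$. While $s_j>R^{-2}$, put $s_{j+1}=(1-1/(2\sqrt d))s_j$. End the schedule with $0$.
\item Draw two groups of $N_0$ independent points from $\pi_{s_0}$ by rejection from $\mathcal N(0,s_0^{-1}\Id)$.
\item For each $j$, move first one group and then the other from $\pi_{s_j}$ to $\pi_{s_{j+1}}$ as follows.
\begin{enumerate}
\item Apply Algorithm \ref{alg:secant} to the group that is \emph{not} moving, with the losses of the distribution that it currently represents.
\item Replace each loss of $\pi_{s_{j+1}}$ by its tangent lines outside $\Theta\widehat I_k$.
\item Compute $B$ with $\widehat M/2\preceq B^\top B\preceq2\widehat M$. Run the proximal sampler for the modified losses, in the coordinates $Bx$, from each point of the moving group.
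\end{enumerate}
\item Carry out (a)--(c) once more with target $\pi$, moving one point of the first group. Output $\widehat M$ and $N$ equally spaced states of this chain.
\end{enumerate}
\end{alg}

The two groups keep each preconditioner independent of the chains that use it.

\section{Main Results}

The first result needs no assumption beyond convexity.

\begin{thm}\label{thm:lower}
For each $q\in(0,1/4]$ there is a constant $C_q$ such that every target of the form \eqref{eq:model} satisfies
\[
M_q\preceq C_q\Sigma_\pi^{-1}.
\]
If $M_q$ is invertible, then $\Var_\pi(f)\le C_q\,\EE_\pi[\nabla f^\top M_q^{-1}\nabla f]$ for every locally Lipschitz $f\in L^2(\pi)$.
\end{thm}

The proof is in Section \ref{proof:lower}. It rests on the following geometric statement, proved in Section \ref{proof:half}. If the barycentres of a family of balanced half-spaces do not accumulate in any direction, then neither do their normals.

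\begin{thm}\label{thm:half}
Let $X$ be isotropic and log-concave in $\RR^d$, and let $q\in(0,1/4]$. Take finitely many unit vectors $a_i$, weights $\omega_i\ge0$ and thresholds $t_i$ with $q\le\PP(a_i^\top X>t_i)\le1-q$. Put $m_i:=\EE[X\one\{a_i^\top X>t_i\}]$. Then
\[
\Big\|\sum_i\omega_ia_ia_i^\top\Big\|\le C_q\Big\|\sum_i\omega_im_im_i^\top\Big\|,
\]
where $C_q$ depends only on $q$.
\end{thm}

The secant matrix ignores curvature in the tails of the predictors. A matching upper bound on $\Sigma_\pi^{-1}$ holds when that curvature does not dominate. For finite losses define the \emph{tail ratio}
\[
\tau_\pi:=\max_k\frac{f_k}{w_k},\qquad f_k:=\int\rho_k(t)\,\ell_k''(\dd t),
\]
with $0/0:=0$. For a smooth loss, $f_k=\EE[\ell_k''(a_k^\top X)]$. Call a finite loss \emph{$D$-doubling} if $\ell''(2I)\le D\ell''(I)$ for every compact interval $I$.

\begin{thm}\label{thm:two}
Let $V=0$, let the losses be finite, and suppose that $\tau_\pi<\infty$. Then, with a universal constant $C$,
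\[
C^{-1}M\preceq\Sigma_\pi^{-1}\preceq\Ff\preceq\tau_\pi M.
\]
The ratio $f_k/w_k$ is bounded by a constant depending only on $D$ in the first case below, and by a universal constant in the other two.
\begin{enumerate}
\item The loss $\ell_k$ is $D$-doubling.
\item The target is symmetric about the origin, $\ell_k$ is even, and $\ell_k'$ is concave on $(0,\infty)$.
\item The loss is three times differentiable with $|\ell_k'''|\le\ell_k''$, and $\sigma_k\le1/2$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{proof:two}. Case 1 includes $|t-y|^p$ with $p>1$, convex polynomials and Gaussian priors; see Lemma \ref{lem:examples}. For example, the Cram\'er--Rao inequality $\Sigma_\pi^{-1}\preceq\Ff$ is tight up to a factor depending only on $p$ for every target $\pi\propto\exp(-\|Ax-y\|_p^p)$ with $p>1$. Case 2 includes centred absolute-value and Huber losses. Case 3 includes logistic and Poisson regression when the predictors have standard deviation at most $1/2$.

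The learning guarantee again holds for all convex losses.

\begin{thm}\label{thm:learn}
Let $\pi$ have the form \eqref{eq:model}, let $\Sigma_\pi\succeq\beta\Id$ with $\beta>0$, and let $\delta\in(0,1)$. Suppose that $\{X_t\}_{t=1}^N$ is $\sqrt N\varepsilon$-AIID with
\[
N\ge2^{11}\log(4n/\delta)\qquad\text{and}\qquad\varepsilon\le2^{-10}\sqrt{\delta\beta}.
\]
With probability at least $1-\delta$, Algorithm \ref{alg:secant} gives $I_k\subseteq\widehat I_k\subseteq I_k(1/16)$ for all $k$, and
\[
M/16\preceq\widehat M\preceq C\Sigma_\pi^{-1}
\]
for a universal $C$. In the setting of Theorem \ref{thm:two}, it follows that $\widehat M\succeq(16\tau_\pi)^{-1}\Sigma_\pi^{-1}$.
\end{thm}

The proof is in Section \ref{proof:learn}. For the empirical covariance, the corresponding result of \citet{hmn2026} takes $N\gtrsim d/\delta$ and $\varepsilon\lesssim\delta\sqrt{\beta/d}$.

\section{Application to the Proximal Sampler}

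The step size depends on how sharply the curvature of a loss can concentrate.

\begin{defn}
Let $D\ge2$ and $\alpha\in(0,1]$. A finite loss is \emph{$(D,\alpha)$-regular} if it is $D$-doubling and $\ell''(J)\le D(|J|/|I|)^\alpha\ell''(I)$ for all compact intervals $J\subseteq I$ with $|I|>0$.
\end{defn}

This property is unchanged by positive scaling of $\ell$ and by affine changes of its argument.

\begin{lem}\label{lem:examples}
For $p>1$, the loss $|t-y|^p$ is $(D,\min\{1,p-1\})$-regular with $D$ depending only on $p$. A convex polynomial is $(D,1)$-regular with $D$ depending only on its degree.
\end{lem}

We count evaluations of $\ell_k$ and $\ell_k'$, and scalar random draws, as single FLOPS. Let $\mathtt G$ be the number of nonzero entries of the design. Let $\mathtt S$ be the cost of computing $B$ from the weights in Algorithm \ref{alg:full}, and let $\mathtt P$ be the cost of applying $B$, $B^{-1}$ or $B^{-\top}$. In general $\mathtt S=O(nd^2)$ and $\mathtt P=O(d^2)$. For graph models $\widehat M$ is a graph Laplacian with one vertex grounded. The randomised approximate Cholesky factorisation of \citet{kyng2016} then gives $\mathtt S,\mathtt P=\tilde O(n)$.

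\begin{thm}\label{thm:flops}
Let $V=0$ and let every loss be $(D,\alpha)$-regular. Suppose that we know $r,R>0$ with
\[
U(x)\le\inf U+1\ \text{ for }\|x\|\le r,\qquad\EE_\pi\|X\|^2\le R^2.
\]
For $\delta\in(0,1)$, Algorithm \ref{alg:full} can be tuned so that the following hold.
\begin{enumerate}
\item With probability at least $1-\delta$, $C^{-1}\Sigma_\pi^{-1}\preceq\widehat M\preceq C\Sigma_\pi^{-1}$, where $C$ depends only on $D$.
\item Each output $X_t$ is within $\delta$ of $\pi$ in total variation. For every measurable $f$ with $|f|\le1$,
\[
\EE\Big[\Big(\frac1N\sum_{t=1}^Nf(X_t)-\EE_\pi f\Big)^2\Big]\le\frac{3\Var_\pi(f)}{N}+\delta.
\]
\item The number of FLOPS is $T_{\mathrm{learn}}+T_{\mathrm{collect}}$, where
\[
T_{\mathrm{learn}}\in\tilde O\big(\sqrt d\,\mathtt S+d^{\frac12+\frac1{1+\alpha}}(\mathtt G+\mathtt P)\big),\qquad
T_{\mathrm{collect}}\in\tilde O\big(Nd^{\frac1{1+\alpha}}(\mathtt G+\mathtt P)\big).
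\]
\end{enumerate}
Here $\tilde O$ hides a polynomial in $\log(2+nNR/(r\delta))$ and $\log(nN/\delta)$ whose degree and coefficients depend only on $D$ and $\alpha$. In particular, graph models with $\alpha=1$ have $T_{\mathrm{learn}}\in\tilde O(nd)$ and $T_{\mathrm{collect}}\in\tilde O(Nn\sqrt d)$.
\end{thm}

The proof is in Section \ref{proof:flops}. The conditioning of the design enters only through $\log(R/r)$. Part 2 is a guarantee on effective sample size, which differs from the AIID criterion. Independent samples can be obtained by repeating the algorithm with $N=1$. For graph models with $\alpha=1$ they cost $\tilde O(nd)$ FLOPS each.

\section{Technical Overview}

\subsection{Proof Sketch of Theorem \ref{thm:lower}}

Make $\pi$ isotropic. The central part of each loss is a mixture of hinges $(a^\top x-t)_+$, with mixing measure $\ell''$. Shifting the thresholds of the hinges keeps the potential jointly convex. Pr\'ekopa's theorem then shows that the barycentres of the half-spaces $\{a^\top x>t\}$ satisfy $\sum_i\omega_im_im_i^\top\preceq\Id$. We need the same bound for the normals $a_i$, and Theorem \ref{thm:half} supplies it.

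\subsection{Proof Sketch of Theorem \ref{thm:half}}

For a Gaussian, $m_i$ is parallel to $a_i$. In general the angle between them can be of order one, and these errors could add up in one direction. Normalise so that $\sum_i\omega_im_im_i^\top\preceq\Id$, and define
\begin{equation}\label{eq:Lambda}
\Lambda_1:=\Big\|\sum_i\omega_ia_ia_i^\top\Big\|,\qquad
\Lambda_2:=\sup_{\|S\|_F\le1}\sum_i\omega_i(a_i^\top Sa_i)^2.
\end{equation}
A direct estimate of the errors gives only $\Lambda_1\le C+C\Lambda_1$. We gain a small factor twice.

First, smooth the indicator of each half-space at scale $\theta$. Conditional expectations on parallel hyperplanes are H\"older continuous, with a dimension-free constant, so the smoothing error is small. The smoothed indicator differs from a linear function by a term controlled by second derivatives. This gives
\begin{equation}\label{eq:first}
\sqrt{\Lambda_1}\le C+C\theta^{1/4}\sqrt{\Lambda_1}+C\theta^{-2}\sqrt{\Lambda_2},\qquad0<\theta\le1/4.
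\end{equation}
Second, $\Lambda_2$ can be comparable to $\Lambda_1$ only if many normals have a large component in a small subspace. We show that the total weight of such normals is at most a constant times the dimension of the subspace. This gives
\begin{equation}\label{eq:second}
\Lambda_2\le C(\gamma)+32\gamma^2\Lambda_1,\qquad0<\gamma\le1.
\end{equation}
Choosing $\theta$ small, and then $\gamma$ small, bounds $\Lambda_1$.

\section{Considerations for Practical Implementation}

\subsection{When Is the Fisher Matrix a Good Preconditioner?}

In the setting of Theorem \ref{thm:two}, the Poincar\'e constant of the target after Fisher preconditioning is at most $C\tau_\pi$. So $C\tau_\pi$ can replace the inverse strong convexity constant in any mixing bound that needs only a Poincar\'e inequality. When $\tau_\pi$ is bounded, the Fisher and covariance preconditioners agree up to a constant factor, and Algorithm \ref{alg:secant} learns both to that accuracy.

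\subsection{When Is a Weighted Gram Matrix Not Enough?}

The condition $p>1$ cannot be dropped from the two-sided bound, however the weights are chosen.

\begin{prop}\label{prop:lone}
For every $d\ge2$ there is a target with $V=0$ and losses of the form $J|t-y_k|$ for which no matrix $G=\sum_kv_ka_ka_k^\top$ satisfies $G\preceq\Sigma_\pi^{-1}\preceq(d/6)G$.
\end{prop}

The proof is in Section \ref{proof:lone}. For such targets Theorem \ref{thm:lower} still holds, but $M$ may be much too small. One may add to $M$ any other known lower bound on $\Sigma_\pi^{-1}$, such as the precision of a Gaussian prior.

\section{Discussion}

For every log-concave generalised linear model, one-dimensional quantiles give a dimension-free upper bound on the covariance whenever the secant matrix is invertible. For potentials made of doubling losses the bound is tight up to constants. The cost of learning then falls from order $d$ samples to $O(\log n)$, and the preconditioner is as sparse as the model.

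The constant in Theorem \ref{thm:lower} comes from a compactness argument, and our bound on it is exponential in the KLS constant. It is not numerically useful, and an explicit value would be needed to tune Algorithm \ref{alg:full} from the theory. We also leave open the case of convex factors that depend on several predictors at once.

\appendix

\section{Results Used in the Proofs}

Marginals of log-concave functions are log-concave \citep{prekopa1973}. We also use the following.

\begin{enumerate}
\item[(F1)] \emph{One dimension} \citep{lovasz2007,bobkov1999}. Let $\xi$ be log-concave with mean $0$, variance $1$ and density $\rho$. Then
\[
\rho(t)\le\min\{1,Ce^{-c|t|}\},\quad\PP(|\xi|>t)\le e^{1-t},\quad\rho(t)\ge c\min\{\PP(\xi<t),\PP(\xi>t)\}.
\]
\item[(F2)] \emph{KLS inequality} \citep{bizeul2026}. There is a universal $C_P$ such that every isotropic log-concave $\pi$ satisfies $\Var_\pi f\le C_P\EE_\pi\|\nabla f\|^2$ for locally Lipschitz $f\in L^2(\pi)$.
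\item[(F3)] \emph{Transport} \citep{liu2020}. The Poincar\'e inequality in (F2) implies $W_2(\nu,\pi)^2\le2C_P\chi^2(\nu\,\|\,\pi)$.
\item[(F4)] \emph{The $H^{-1}$ inequality} \citep{barthe2020}. If $\pi$ is log-concave and $f$ is Lipschitz with $\EE_\pi\nabla f=0$, then
\[
\sqrt{\Var_\pi f}\le\sup\big\{\EE_\pi[\nabla f^\top W]:\ \EE_\pi\|\nabla W\|_F^2\le1\big\},
\]
where $W$ ranges over locally Lipschitz vector fields in $L^2(\pi)$.
\item[(F5)] \emph{Displacement interpolation} \citep{mccann1997}. Let $(X_0,X_1)$ be the $W_2$-optimal coupling of densities $p_0,p_1$ with finite second moments. Then $X_s=(1-s)X_0+sX_1$ has a density $p_s$, and $p_s(X_s)\le p_0(X_0)^{1-s}p_1(X_1)^s$ almost surely. This is the Jacobian equation combined with the concavity of $\log\det$.
\item[(F6)] \emph{Proximal sampler.} Its kernel is reversible. If the target has Poincar\'e constant $K$, each step contracts the $\chi^2$-divergence by $(1+h/K)^{-2}$ \citep{chen2022}. Suppose that the potential is convex and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\alpha$. For a step size with $h^{-1}=\tilde O(L^{2/(1+\alpha)}d^{\alpha/(1+\alpha)})$, a step can be simulated to total variation error $\eta$, where $\tilde O$ includes factors of $\log(1/\eta)$. The simulation finds an approximate minimiser in $\tilde O(1)$ gradient evaluations and then runs a rejection loop. Each trial of the loop uses $O(1)$ evaluations and succeeds with probability at least $c$ \citep[Theorem 3 and Appendix D]{fan2023}.
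\end{enumerate}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:half}}\label{proof:half}

In this section $X\sim\pi$ is isotropic and constants may depend on $q$. Each $m_i$ is nonzero because $a_i^\top m_i>0$. By homogeneity we may therefore assume
\begin{equation}\label{eq:normal}
\sum_i\omega_im_im_i^\top\preceq\Id .
\end{equation}
We prove \eqref{eq:second} and then \eqref{eq:first}.

\subsubsection{Normals near a subspace}

\begin{lem}\label{lem:plane}
For $\gamma\in(0,1]$ there is $b=b(\gamma,q)>0$ with the following property. Let $(Y,Z)$ be centred, uncorrelated and jointly log-concave, with $Z=0$ allowed. Suppose that $\Var Y\ge\gamma^2$, $\Var Y+\Var Z=1$ and $q\le\PP(Y+Z>t)\le1-q$. Then either $\EE[Y\one\{Y+Z>t\}]\ge b$, or $\EE[Yg(Z)]\ge b$ for some $1$-Lipschitz $g$.
\end{lem}

\begin{proof}
Suppose not, and take counterexamples with $b\to0$. By (F1) the thresholds are bounded and the laws have uniformly exponential tails. A subsequence converges weakly, with all moments, to a triple $(Y,Z,t)$ that satisfies the hypotheses. The sum $Y+Z$ has a density, so in the limit $\EE[Y\one\{Y+Z>t\}]\le0$. Using both $g$ and $-g$ gives $\EE[Yg(Z)]=0$ for all Lipschitz $g$. Hence $\EE[Y\mid Z]=0$.

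A centred variable $Y'$ satisfies $\EE[Y'\one\{Y'>s\}]\ge0$, with strict inequality when $0<\PP(Y'>s)<1$. Applying this conditionally on $Z$ shows that $\PP(Y+Z>t\mid Z)\in\{0,1\}$ almost surely. This is impossible if $Z=0$. Otherwise $(Y,Z)$ has a density that is positive on the interior of its convex support. The line $y+z=t$ meets this interior, because both sides have positive probability. The conditional probability then lies in $(0,1)$ for an interval of values of $Z$, a contradiction.
\end{proof}

\begin{lem}\label{lem:subspace}
Under \eqref{eq:normal}, for every $\gamma\in(0,1]$ and every subspace $E$,
\[
\sum_{i:\,\|P_Ea_i\|\ge\gamma}\omega_i\le C(\gamma)\dim E.
\]
\end{lem}

\begin{proof}
Discard the other indices, which preserves \eqref{eq:normal}. Let $\Omega$ be the remaining weight. We may assume that $\Omega>0$, so $r:=\dim E\ge1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_i\omega_ia_ia_i^\top$, padded with zeros. Their sum is $\Omega$. Put $\epsilon:=b^2/(4C_P)$, with $b$ from Lemma \ref{lem:plane}. There is an integer $j\in[r,re^{1/\epsilon}]$ with $j\lambda_j\le\epsilon\Omega$, since the sum of $1/j$ over this range is at least $1/\epsilon$.

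Let $F$ be the span of $E$ and the top $j-1$ eigenvectors, taking $F=\RR^d$ if $j>d$. Put $v_i:=a_i-P_Fa_i$. Then
\[
\dim F\le2j,\qquad\sum_i\omega_iv_iv_i^\top\preceq\lambda_j\Id .
\]
Apply Lemma \ref{lem:plane} to $Y=(P_Fa_i)^\top X$ and $Z=v_i^\top X$. Since $\|P_Fa_i\|\le1$, there are $1$-Lipschitz functions $g_i$ such that
\begin{equation}\label{eq:dichotomy}
\|P_Fm_i\|^2+\big\|P_F\,\EE[Xg_i(v_i^\top X)]\big\|^2\ge b^2.
\end{equation}
For any coefficients $s_i$, (F2) gives
\[
\Var\Big(\sum_i\omega_is_ig_i(v_i^\top X)\Big)\le C_P\,\EE\Big\|\sum_i\omega_is_ig_i'(v_i^\top X)v_i\Big\|^2\le C_P\lambda_j\sum_i\omega_is_i^2.
\]
For a unit vector $u$, take $s_i=\EE[u^\top X\,g_i(v_i^\top X)]$. The covariance of the sum on the left with $u^\top X$ is then $\sum_i\omega_is_i^2$. By Cauchy--Schwarz, $\sum_i\omega_is_i^2\le C_P\lambda_j$. Sum this over an orthonormal basis of $F$, and use \eqref{eq:normal} and \eqref{eq:dichotomy}:
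\[
b^2\Omega\le(1+C_P\lambda_j)\dim F\le2j+2C_P\epsilon\Omega=2j+b^2\Omega/2.
\]
Therefore $\Omega\le4b^{-2}e^{1/\epsilon}r$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:second}]
In \eqref{eq:Lambda} we may take $S$ symmetric. We may also take it positive semidefinite, since $|a^\top Sa|\le a^\top|S|a$. Round its nonzero eigenvalues up to powers of two. This gives mutually orthogonal projections $P_j$, of ranks $r_j$, with
\[
S\preceq\sum_{j\in\mathbb Z}2^jP_j,\qquad\sum_j4^jr_j\le4.
\]
Put $z_{ij}:=\|P_ja_i\|^2$. Then $\sum_jz_{ij}\le1$ and $\sum_i\omega_iz_{ij}\le\Lambda_1r_j$. For the large components, Cauchy--Schwarz and Lemma \ref{lem:subspace} give
\[
\sum_i\omega_i\Big(\sum_{j:\,z_{ij}\ge\gamma^2}2^jz_{ij}\Big)^2\le\sum_j4^j\sum_{i:\,z_{ij}\ge\gamma^2}\omega_i\le4C(\gamma).
\]
For the small components, expand the square and bound the factor with the smaller index:
\[
\sum_i\omega_i\Big(\sum_{j:\,z_{ij}<\gamma^2}2^jz_{ij}\Big)^2\le2\sum_{i,j}\omega_i2^jz_{ij}\sum_{l\le j}2^l\gamma^2=4\gamma^2\sum_{i,j}\omega_i4^jz_{ij}\le16\gamma^2\Lambda_1.
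\]
Hence $\Lambda_2\le8C(\gamma)+32\gamma^2\Lambda_1$.
\end{proof}

\subsubsection{Conditional expectations on nearby hyperplanes}

Fix a unit vector $a$. Let $\rho$ be the density of $a^\top X$, and let $I$ be the interval between its $q$ and $1-q$ quantiles. By (F1), $1/2\le|I|\le C$. Also $c\le\rho\le1$ between the $q/2$ and $1-q/2$ quantiles, and this larger interval extends at least $q/2$ beyond each end of $I$. By concavity, $\log\rho$ is $C$-Lipschitz on $I$.

For $t\in I$, let $\nu_t$ be the conditional law of $X$ on $\{a^\top x=t\}$, which has density $\pi(x)/\rho(t)$ on that hyperplane. Let $t^*$ be an endpoint of $I$ farthest from $t$, so that $|t^*-t|\ge1/4$.

\begin{lem}\label{lem:slice}
Let $0<\theta\le1/4$, and let $t'$ lie between $t\in I$ and $t^*$ with $|t'-t|\le\theta$. For every locally Lipschitz $h\in L^2(\pi)$,
\[
|\EE_{\nu_{t'}}h-\EE_{\nu_t}h|\le C\theta^{1/4}\big(\EE_\pi\|\nabla h\|^2\big)^{1/2}.
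\]
\end{lem}

\begin{proof}
\emph{Interpolating between slices.} Let $(X_0,X_1)$ be the optimal coupling of $\nu_t$ and $\nu_{t^*}$. Put $X_s=(1-s)X_0+sX_1$ and $t_s=(1-s)t+st^*$. Identify the parallel hyperplanes with $\RR^{d-1}$. By (F5) and log-concavity, the density $p_s$ of $X_s$ satisfies
\[
p_s(X_s)\le\frac{\pi(X_0)^{1-s}\pi(X_1)^s}{\rho(t)^{1-s}\rho(t^*)^s}\le\frac{\pi(X_s)}{\rho(t)^{1-s}\rho(t^*)^s}.
\]
Since $\log\rho$ is Lipschitz on $I$, we obtain the inequality of measures
\begin{equation}\label{eq:dominate}
\mathrm{Law}(X_s)\le(1+Cs)\,\nu_{t_s}.
\end{equation}
For $d=1$ this is trivial. Because $\rho\ge c$ and $|t^*-t|\ge1/4$, integrating over $s$ gives
\begin{equation}\label{eq:occupation}
\int_0^1\EE\,G(X_s)\,\dd s\le C\,\EE_\pi G\qquad\text{for all }G\ge0.
\end{equation}

\emph{The segments are short.} Let $\Delta:=\sup_{t\in I}W_2(\nu_t,\pi)$. This is finite because $\pi$ decays exponentially and $\rho\ge c$ on $I$. We have $\EE\|X_1-X_0\|^2\le4\Delta^2$. Let $\bar\nu$ be the law of $X_S$, where $S$ is independent and uniform on $[0,1/4]$. Then $W_2(\nu_t,\bar\nu)\le\Delta/2$. By \eqref{eq:occupation}, $\bar\nu\le C\pi$, so $W_2(\bar\nu,\pi)\le C$ by (F3). Taking the supremum over $t$ gives $\Delta\le\Delta/2+C$. Hence $\EE\|X_1-X_0\|^2\le C$.

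\emph{Two estimates for $h$.} Normalise so that $\EE_\pi h=0$ and $\EE_\pi\|\nabla h\|^2=1$. Then $\EE_\pi h^2\le C_P$. Cauchy--Schwarz and \eqref{eq:occupation} give
\begin{equation}\label{eq:along}
\EE|h(X_s)-h(X_0)|\le\int_0^s\EE\big[\|\nabla h(X_v)\|\,\|X_1-X_0\|\big]\dd v\le C\sqrt s.
\end{equation}
Now let $\psi$ be a function on the hyperplane with $0\le\psi\le C$ and $\EE_{\nu_t}\psi\le C\theta$. Average \eqref{eq:along} over $s\in[0,l]$ with $l=\sqrt\theta$, and use Cauchy--Schwarz and \eqref{eq:occupation} again:
\begin{equation}\label{eq:smallset}
\EE_{\nu_t}[\psi|h|]\le\frac1l\int_0^l\EE\big[\psi(X_0)|h(X_s)|\big]\dd s+C\sqrt l\le C\sqrt{\theta/l}+C\sqrt l\le C\theta^{1/4}.
\end{equation}
This holds at every point of $I$, and in particular at $t'$.

\emph{Conclusion.} Write $t'=t_s$, where $s\le4\theta$. Let $\varphi$ be the density of $\mathrm{Law}(X_s)$ with respect to $\nu_{t'}$. It has mean one, and $0\le\varphi\le1+C\theta$ by \eqref{eq:dominate}. So $\psi:=|\varphi-1|$ is bounded and has mean at most $C\theta$. By \eqref{eq:smallset} at $t'$, $|\EE_{\nu_{t'}}h-\EE h(X_s)|\le C\theta^{1/4}$. By \eqref{eq:along}, $|\EE h(X_s)-\EE_{\nu_t}h|\le C\sqrt\theta$.
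\end{proof}

\subsubsection{Completing the proof}

\begin{proof}[Proof of \eqref{eq:first}]
Let $u$ be a unit top eigenvector of $\sum_i\omega_ia_ia_i^\top$. Put $s_i:=a_i^\top u$ and $\xi_i:=a_i^\top X$. Then
\[
\Lambda_1=\sum_i\omega_is_i^2=\Cov\Big(u^\top X,\ \sum_i\omega_is_i\xi_i\Big).
\]
Let $J_i$ be the interval of length $\theta$ that starts at $t_i$ and points towards $t_i^*$. Let $k_i$ be the tent function on $J_i$, scaled so that $\EE k_i(\xi_i)=1$. The density of $\xi_i$ is at least $c$ on $J_i$, so $|k_i'|\le C\theta^{-2}$. For $\epsilon<\theta$, let $k_i^\epsilon$ be the indicator of the part of $J_i$ within $\epsilon$ of $t_i$, scaled so that $\EE k_i^\epsilon(\xi_i)=1$. Let $g_i$ and $g_i^\epsilon$ be the primitives of $k_i$ and $k_i^\epsilon$ that vanish at $-\infty$. Then $\sum_i\omega_is_i\xi_i=F_0+F_1+F_2$, where
\[
F_0:=\sum_i\omega_is_ig_i^\epsilon(\xi_i),\quad
F_1:=\sum_i\omega_is_i(g_i-g_i^\epsilon)(\xi_i),\quad
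F_2:=\sum_i\omega_is_i(\xi_i-g_i(\xi_i)).
\]
By construction, $\EE\nabla F_1=\EE\nabla F_2=0$.

\emph{The term $F_0$.} Let $\rho_i$ be the density of $\xi_i$. As $\epsilon\to0$, $g_i^\epsilon(\xi_i)$ converges boundedly and almost surely to $\one\{\xi_i>t_i\}/\rho_i(t_i)$. By \eqref{eq:normal},
\[
\lim_{\epsilon\to0}\Cov(u^\top X,F_0)=\sum_i\omega_is_i\frac{u^\top m_i}{\rho_i(t_i)}\le C\sqrt{\Lambda_1}.
\]

\emph{The term $F_1$.} Both $\EE[k_i(\xi_i)h(X)]$ and $\EE[k_i^\epsilon(\xi_i)h(X)]$ are averages of $\EE[h(X)\mid\xi_i=t']$ over $t'\in J_i$. By Lemma \ref{lem:slice} they differ by at most $C\theta^{1/4}(\EE\|\nabla h\|^2)^{1/2}$. Take $W$ as in (F4) and apply this with $h=a_i^\top W$:
\[
\EE[\nabla F_1^\top W]\le C\theta^{1/4}\Big(\sum_i\omega_is_i^2\Big)^{1/2}\Big(\sum_i\omega_i\EE\|\nabla(a_i^\top W)\|^2\Big)^{1/2}\le C\theta^{1/4}\Lambda_1.
\]
The last step uses $\sum_i\omega_i\|\nabla(a_i^\top W)\|^2\le\Lambda_1\|\nabla W\|_F^2$. By (F4), $\sqrt{\Var F_1}\le C\theta^{1/4}\Lambda_1$, uniformly in $\epsilon$.

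\emph{The term $F_2$.} The definition of $\Lambda_2$ gives, by duality, $\|\sum_i\omega_iy_ia_ia_i^\top\|_F^2\le\Lambda_2\sum_i\omega_iy_i^2$ for all reals $y_i$. Apply (F2) to $F_2$, and then to each of its partial derivatives, which are centred:
\[
\Var F_2\le C_P^2\,\EE\Big\|\sum_i\omega_is_ik_i'(\xi_i)a_ia_i^\top\Big\|_F^2\le C\theta^{-4}\Lambda_2\Lambda_1.
\]

Since $\Var(u^\top X)=1$, letting $\epsilon\to0$ gives
\[
\Lambda_1\le C\sqrt{\Lambda_1}+C\theta^{1/4}\Lambda_1+C\theta^{-2}\sqrt{\Lambda_1\Lambda_2},
\]
which implies \eqref{eq:first}.
\end{proof}

Substituting \eqref{eq:second} into \eqref{eq:first} gives
\[
\sqrt{\Lambda_1}\le C+C\theta^{-2}\sqrt{C(\gamma)}+\big(C\theta^{1/4}+6C\theta^{-2}\gamma\big)\sqrt{\Lambda_1}.
\]
Choose $\theta$, and then $\gamma$, depending only on $q$, so that the bracket is at most $1/2$. Since $\Lambda_1$ is finite, $\Lambda_1\le C_q$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

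The claim is invariant under affine changes of variables. The matrix $M_q$ is also unchanged when a scalar is moved from $a_k$ into the argument of $\ell_k$. So assume that $\pi$ is isotropic and $\|a_k\|=1$. Then $|I_k(q)|\ge1/2$.

The interval $I_k(q)$ lies in the interior of the domain of $\ell_k$. Let $\omega$ be the finite measure on pairs $(k,t)$ given by restricting each $\ell_k''$ to $I_k(q)$. Then
\[
U_0(x):=U(x)-\int(a_k^\top x-t)_+\,\dd\omega
\]
is convex. Put $m(k,t):=\EE[X\one\{a_k^\top X>t\}]$. We claim that
\begin{equation}\label{eq:bessel}
\int mm^\top\dd\omega\preceq\Id .
\end{equation}
This is a form of the Brascamp--Lieb inequality. We give a proof that needs no smoothness.

Fix a unit vector $u$. Put
\[
s:=u^\top m,\qquad A:=\int s^2\,\dd\omega,\qquad G(x):=\int s\,\one\{a_k^\top x>t\}\,\dd\omega.
\]
Both $s$ and $G$ are bounded. The function $U_0(x)+\int(a_k^\top x-t-\eta s)_+\dd\omega$ is jointly convex in $(x,\eta)$. It equals $U-\eta G+H_\eta$, where $H_\eta\ge0$ is the integral of the first-order remainders of the hinges. As a function of the predictor, each remainder has Lebesgue integral $\eta^2s^2/2$. Since $\rho_k\le1$, we have $\EE H_\eta\le\eta^2A/2$. Hence
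\[
Z(\eta):=\EE e^{\eta G-H_\eta}\ge\EE\big[e^{\eta G}(1-H_\eta)\big]\ge1+\eta\,\EE G+\frac{\eta^2}2(\EE G^2-A)-O(|\eta|^3).
\]
By Pr\'ekopa's theorem $Z$ is log-concave, so $Z(\eta)Z(-\eta)\le1$. Letting $\eta\to0$ gives $\Var G\le A$. On the other hand, $A=\Cov(u^\top X,G)\le\sqrt{\Var G}$. Thus $A\le1$, which is \eqref{eq:bessel}.

The map $t\mapsto m(k,t)$ is continuous. We can therefore replace $\omega$ by a finitely supported measure on the same intervals, with the same mass for each $k$, such that the left side of \eqref{eq:bessel} is at most $2\Id$. Theorem \ref{thm:half} gives
\[
M_q\preceq2\sum_k\ell_k''(I_k(q))\,a_ka_k^\top\preceq4C_q\Id .
\]
The Poincar\'e inequality now follows from (F2), after enlarging $C_q$. \qed

\subsection{Proofs of Theorem \ref{thm:two} and Lemma \ref{lem:examples}}\label{proof:two}

The first inequality is Theorem \ref{thm:lower}. The second is the Cram\'er--Rao inequality, which follows from $\EE[(X-\EE X)\nabla U(X)^\top]=\Id$ and Cauchy--Schwarz. For the third, integration by parts on each line parallel to $u$ gives $\int(\partial_uU)^2e^{-U}=\int e^{-U}\dd(\partial_uU)$. Integrating over the lines yields $\Ff=\sum_kf_ka_ka_k^\top\preceq\tau_\pi M$.

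By Chebyshev's inequality and (F1), $I_k\subseteq[\mu_k-2\sigma_k,\mu_k+2\sigma_k]$ and $|I_k|\ge\sigma_k/2$. So $\rho_k\le C\sigma_k^{-1}e^{-c2^j}$ outside $2^jI_k$. If $\ell_k''(2^jI_k)\le D^j\ell_k''(I_k)$ for all $j\ge0$, then
\[
f_k\le\frac{C\ell_k''(I_k)}{\sigma_k}\Big(1+\sum_{j\ge0}D^{j+1}e^{-c2^j}\Big)\le C(D)\,w_k.
\]
This proves case 1. In case 2 the interval $I_k$ is centred at $0$, and $\ell_k'(2t)\le2\ell_k'(t)$ for $t>0$. The same bound applies with $D=2$.

In case 3,
\[
e^{-|t-\mu_k|}\ell_k''(\mu_k)\le\ell_k''(t)\le e^{|t-\mu_k|}\ell_k''(\mu_k).
\]
Thus $w_k\ge e^{-1}\ell_k''(\mu_k)$. By (F1) and $\sigma_k\le1/2$, also $f_k\le\ell_k''(\mu_k)\,\EE e^{|a_k^\top X-\mu_k|}\le C\ell_k''(\mu_k)$. \qed

\begin{proof}[Proof of Lemma \ref{lem:examples}]
Let $\ell(t)=|t|^p$ and $I=[t_0-l,t_0+l]$. Integration shows that $\ell''(I)$ is comparable to $l(|t_0|+l)^{p-2}$, with constants depending only on $p$. This gives doubling. If $p\ge2$ or $|t_0|\ge2l$, the density of $\ell''$ on $I$ is at most a constant times its average, which gives the second condition. Otherwise $\ell''(J)\le C|J|^{p-1}$ and $\ell''(I)\ge c|I|^{p-1}$.

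For a convex polynomial, $\ell''$ is a nonnegative polynomial. Rescale $I$ to $[-1,1]$. Both conditions follow from the equivalence of the $L^1[-1,1]$ and $L^\infty[-2,2]$ norms on polynomials of bounded degree.
\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}}\label{proof:learn}

Couple the sample with $\{Y_t\}\sim\pi^{\otimes N}$ so that $\EE\sum_t\|X_t-Y_t\|^2\le N\varepsilon^2$. Call an index bad if $\|X_t-Y_t\|>\sqrt\beta/64$. By Markov's inequality, more than $N/64$ indices are bad with probability at most $2^{18}\varepsilon^2/\beta\le\delta/4$. Every other index has $|a_k^\top(X_t-Y_t)|\le\sigma_k/64$ for all $k$.

Let $\Phi_k$ be the distribution function of $a_k^\top X$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990}, the empirical distribution function of $\{a_k^\top Y_t\}$ is uniformly within $1/64$ of $\Phi_k$ for all $k$, except with probability $2ne^{-N/2048}\le\delta/2$. Also $\Phi_k$ is $\sigma_k^{-1}$-Lipschitz. So with probability at least $1-\delta$, the empirical distribution function of $\{a_k^\top X_t\}$ is uniformly within $3/64<1/16$ of $\Phi_k$ for all $k$.

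On this event $I_k\subseteq\widehat I_k\subseteq I_k(1/16)$. Since $|I_k|\ge\sigma_k/2$ and $|I_k(1/16)|\le8\sigma_k$, we get $M/16\preceq\widehat M\preceq16M_{1/16}$. Now apply Theorems \ref{thm:lower} and \ref{thm:two}. \qed

\subsection{Proof of Theorem \ref{thm:flops}}\label{proof:flops}

Here constants may depend on $D$ and $\alpha$. Quadratic losses are $(D,\alpha)$-regular, so all the losses of every $\pi_s$ are regular. The vectors $a_k$ span $\RR^d$, so $n\ge d$. Fix a tolerance $\eta<1/8$. Take $N_0$ and $\Theta$ to be sufficiently large constant multiples of $\log(n/\eta)$.

\subsubsection{The cooling schedule}

Accept a draw $x\sim\mathcal N(0,s_0^{-1}\Id)$ with probability $\exp(U(0)-1-U(x))\le1$. This produces $\pi_{s_0}$ exactly. The acceptance rate is at least $e^{-2}/2$, because $\|x\|\le r$ with probability at least $1/2$.

Let $Z(s)$ be the normalising constant of $\pi_s$. Convexity gives $x^\top\nabla U(x)\ge U(x)-U(0)\ge-1$. Integration by parts then gives $s\,\EE_{\pi_s}\|X\|^2\le d+1$. The Brascamp--Lieb inequality yields
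\[
(\log Z)''(s)=\tfrac14\Var_{\pi_s}(\|X\|^2)\le s^{-1}\EE_{\pi_s}\|X\|^2\le2d/s^2.
\]
For consecutive positive values $s>s'$ in the schedule,
\[
1+\chi^2(\pi_s\,\|\,\pi_{s'})=\frac{Z(2s-s')Z(s')}{Z(s)^2}\le\exp\Big(\frac{2d(s-s')^2}{s'^2}\Big)\le e^2.
\]
The same bound holds at the last step, since $s\le R^{-2}$ implies $\pi_s\le e^{1/2}\pi$ by Jensen's inequality. There are $O(\sqrt d\log(2+dR/r))$ stages.

Let a linear functional $\xi$ have mean and standard deviation $(\mu,\sigma)$ under $\pi_s$, and $(\mu',\sigma')$ under $\pi_{s'}$. Cauchy--Schwarz and (F1) give $\EE_{\pi_s}(\xi-\mu')^2\le C\sigma'^2$. Applied to the event $\{|\xi-\mu|\le2\sigma\}$, they give $9/16\le4e^2\sigma/\sigma'$. Hence
\begin{equation}\label{eq:consecutive}
c\sigma\le\sigma'\le C\sigma,\qquad|\mu-\mu'|\le C\sigma'.
\end{equation}

\subsubsection{Moving one group}

Let $\nu=\pi_{s'}$ be the next target. Suppose that the resting group is an exact IID sample from $\pi_s$ or from $\nu$. By Theorems \ref{thm:two} and \ref{thm:learn} and by \eqref{eq:consecutive}, the following hold except with probability $O(\eta)$. First, $c\Sigma_\nu^{-1}\preceq B^\top B\preceq C\Sigma_\nu^{-1}$. Second, in coordinates where $\nu$ is isotropic and $\|a_k\|=1$, we have $\widehat I_k\subseteq[-C,C]$ and $|\widehat I_k|\ge c$. We condition on these events and work in the isotropic coordinates. They differ from the coordinates $Bx$ by an affine map whose linear part and its inverse have norm at most $C$.

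\emph{The modified target.} Let $\tilde U$ be the potential after step 3(b), and put
\[
K_\theta:=\{x:a_k^\top x\in\theta\Theta\widehat I_k\text{ for all }k\},\qquad\theta\ge1.
\]
These sets are bounded. The function $\tilde U$ is convex, lies below the potential of $\nu$, and agrees with it on $K_1$. By (F1), $\nu(K_1)\ge1-\eta$. Let $\nu^\theta\propto e^{-\tilde U}\one_{K_\theta}$.

Suppose that $\nu^\theta(K_1)\ge1/2$. Then $\nu^\theta\ge\nu(\,\cdot\mid K_1)/2$, so $\nu^\theta(|u^\top x|\le2)\ge1/4$ for every unit vector $u$. By (F1) and Chebyshev's inequality, $u^\top x$ has standard deviation and absolute mean at most $C$ under $\nu^\theta$. The tail bound in (F1) then gives $\nu^\theta(K_1)\ge1-\eta$.

The function $\theta\mapsto\nu^\theta(K_1)$ is continuous, equals one at $\theta=1$, and avoids $[1/2,1-\eta)$. It therefore stays at least $1-\eta$. Letting $\theta\to\infty$ shows that $\tilde\nu\propto e^{-\tilde U}$ is a probability measure with
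\[
\|\tilde\nu-\nu\|_{\mathrm{TV}}\le2\eta,\qquad\tilde\nu\ge(1-\eta)\nu,\qquad\Sigma_{\tilde\nu}\preceq C\Id .
\]
In particular $\chi^2(\pi_s\,\|\,\tilde\nu)\le C$, and $\tilde\nu$ has Poincar\'e constant at most $C$ by (F2).

\emph{The step size.} Put $\omega_k:=\ell_k''(I_k)$, with the losses and quartiles of $\nu$. Theorem \ref{thm:lower} gives $\sum_k\omega_ka_ka_k^\top\preceq C\Id$, and hence $\sum_k\omega_k\le Cd$. By doubling, $\ell_k''(\Theta\widehat I_k)\le\Theta^C\omega_k$. By regularity, the modified losses satisfy
\[
|\tilde\ell_k'(t)-\tilde\ell_k'(t')|\le\Theta^C\omega_k|t-t'|^\alpha\qquad\text{for all }t,t'.
\]
Cauchy--Schwarz and H\"older's inequality now give
\[
\|\nabla\tilde U(x+v)-\nabla\tilde U(x)\|^2\le\Theta^C\sum_k\omega_k|a_k^\top v|^{2\alpha}\le\Theta^Cd^{1-\alpha}\|v\|^{2\alpha}.
\]
So (F6) applies with $L=\tilde O(d^{(1-\alpha)/2})$ and $h^{-1}=\tilde O(d^{1/(1+\alpha)})$. After $O(h^{-1}\log(1/\eta))$ exact proximal steps, a chain started from $\pi_s$ is within $3\eta$ of $\nu$ in total variation.

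\subsubsection{Total error and cost}

Suppose that the two groups are independent exact samples before a move. The preceding bounds hold conditionally on the resting group, outside an event of probability $O(\eta)$. After the move, the joint law of the two groups is therefore within $O(N_0\eta)$ of the required product law. These errors add over the stages. Each simulated proximal step adds a further $O(\eta)$. We stop every inner loop at the length that suffices with probability $1-\eta$ on the good events. This adds errors of the same order and makes the cost bound deterministic.

In step 4, thin the chain by $O(1/h)$ steps. By (F6) the thinned kernel then has norm at most $1/2$ on centred functions in $L^2(\tilde\nu)$. In stationarity, an average over $N$ states has variance at most $3\Var_{\tilde\nu}(f)/N$. Replacing $\tilde\nu$ by $\pi$ changes the mean and variance of $f$ by $O(\eta)$ when $|f|\le1$.

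Take $\eta^{-1}$ to be a sufficiently large polynomial in $n$, $N$, $1/\delta$ and $\log(2+R/r)$. The total error is then a small multiple of $\delta$, which proves parts 1 and 2. Each stage uses two factorisations, $\tilde O(\mathtt G)$ FLOPS for quantiles, and $\tilde O(d^{1/(1+\alpha)})$ evaluations of cost $O(\mathtt G+\mathtt P)$. Each output state uses $\tilde O(d^{1/(1+\alpha)})$ such evaluations. This proves part 3. \qed

\subsection{Proof of Proposition \ref{prop:lone}}\label{proof:lone}

Write $x=(z,y)\in\RR^m\times\RR$ with $m=d-1$. Give each predictor $z_i\pm y$ the two losses $J|t-1|$ and $J|t+1|$. By symmetry $\Sigma_\pi$ is diagonal. As $J\to\infty$, the target converges, with its moments, to the uniform law on $\{|z_i|+|y|\le1\text{ for all }i\}$. Under this law $y$ has density proportional to $(1-|y|)^m$, so
\[
\Var y=\frac2{(m+2)(m+3)},\qquad\Var z_i=\frac{m+1}{3(m+3)}.
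\]
Therefore
\[
\frac{(\Sigma_\pi^{-1})_{dd}}{\sum_{i\le m}(\Sigma_\pi^{-1})_{ii}}\longrightarrow\frac{(m+1)(m+2)}{6m}>\frac d6.
\]
Every weighted Gram matrix of these predictors has $G_{dd}=\sum_{i\le m}G_{ii}$. The inequalities $G\preceq\Sigma_\pi^{-1}\preceq(d/6)G$ would force the ratio above to be at most $d/6$. This fails for large $J$. \qed

\end{document}
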